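# A short proof of the compact extended formulation of the A-odd cycle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries and Perscheid showed that, over the McCormick relaxation of the Boolean Quadric Polytope of a graph with $n$ vertices and edge set $E$, the A-odd cycle inequalities have an extended formulation with $16|E|n+n$ additional inequalities. We give a simpler proof for the same linear system. The auxiliary variables are defined by one formula: the least weight of a *simple* path of prescribed parity, truncated at 1. Each constraint is then checked directly, using at most one cycle inequality. The proof needs no product graph and no reduction of closed walks to cycles by induction or by a minimal counterexample. The correctness of shortest path separation over the McCormick relaxation, on which the original proof rests, becomes a corollary.

**Keywords** Boolean Quadric Polytope · Odd cycle inequalities · Extended formulation · Nonconvex quadratic programming

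## 1 Introduction

De Vries and Perscheid [5] derive strong linear programming bounds for the problem

$$\min\left\{\tfrac12 x^TQx+c^Tx \;\middle|\; x\in[0,1]^n\right\}, \tag{BoxQP}$$

where $Q$ is symmetric and possibly indefinite. Their main result [5, Theorem 3.6] replaces the A-odd cycle inequalities of the Boolean Quadric Polytope, of which there may be exponentially many, by a compact system in additional variables $f$.

Adding up constraints of that system gives the A-odd cycle inequalities. The substance of the theorem is the converse, for which one has to find $f$. In [5], $f$ is the distance function of a product graph with two copies of each vertex. Paths in that graph project to walks that may repeat vertices, whereas the given inequalities concern simple cycles only. One therefore has to show that a light odd closed walk yields a light odd cycle. This is done by shortening the walk repeatedly [5, Lemmas 3.3–3.5].

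We avoid this step by defining $f$ through simple paths of the original graph and truncating at 1. The constraints that required the reduction of closed walks then hold by definition. The remaining constraints concern a simple path extended by one edge, which closes at most one cycle. If that cycle is even, it can be dropped. If it is odd, its weight alone reaches the truncation level.

## 2 Previous work and notation

The A-odd cycle inequalities are due to Padberg [9]. Their connection with the Chvátal–Gomory closure was established by Boros et al. [4] for complete graphs and by Bonami et al. [3] in general. Separation in a doubled graph goes back to Barahona and Mahjoub [2]. Compact systems of shortest path constraints were given by Yannakakis [11] for stable sets and by Lancia and Serafini [6] for cuts. For formulations by triangle inequalities, see Barahona [1] and Nguyen et al. [8].

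Two ingredients of our proof are classical. One is summing potential inequalities along a walk. The other is cutting a cycle off a path extended by one arc, as in the textbook proof of Gallai's theorem that a digraph without negative cycles has a potential, see [10, Sect. 8.2]. Our contribution is the observation that truncation at 1 makes this one-step argument work for paths of prescribed parity. We have not seen it used in this way before. None of the cited results is assumed below.

We keep the notation of [5]. Let $G=(N,E)$ be a simple graph on $N=\{1,\dots,n\}$. For the BoxQP, its edges are the pairs $ij$ with $i\ne j$ and $Q_{ij}\neq0$. The inequalities of McCormick [7] define

$$\mathrm{BQP}^{LP}=\left\{(x,X)\in\mathbb R^n\times\mathbb R^{|E|} \;\middle|\; \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \ \forall\, ij\in E\right\},$$

and BQP is the convex hull of the integer points of this set. For $ij\in E$, put

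$$w^A_{ij}=2X_{ij}-x_i-x_j+1, \tag{1}$$

$$w^B_{ij}=-2X_{ij}+x_i+x_j. \tag{2}$$

Each of these is a sum of two slacks of McCormick inequalities, so $w\ge0$ on $\mathrm{BQP}^{LP}$.

**Definition 2.1** A *step* from $k$ to $j$ is a traversal of an edge $kj\in E$ together with a label $A$ or $B$. Its weight is $w^A_{kj}$ or $w^B_{kj}$, respectively. A *walk* $W$ is a sequence of consecutive steps, possibly empty, from a given start vertex. We write $w(W)$ for its total weight and $p(W)\in\{0,1\}$ for its number of $A$-steps modulo 2. It is *A-odd* if $p(W)=1$ and *A-even* otherwise. A *path* is a walk that repeats no vertex. A *cycle* is a $j$–$k$-path followed by a step from $k$ to $j$.

The *A-odd cycle inequalities* are

$$w(C)\ge1\qquad\text{for every A-odd cycle } C. \tag{3}$$

**Remark 2.2** Besides the labelled simple cycles of $G$, Definition 2.1 admits cycles that run along one edge $ij$ and back. If such a cycle is A-odd, its weight is $w^A_{ij}+w^B_{ij}=1$ for every $(x,X)$. Hence (3) defines the same set as the A-odd cycle inequalities in [5].

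**Remark 2.3** The usual parity argument shows that (3) is valid for BQP. At an integer point of $\mathrm{BQP}^{LP}$, a step $e$ from $k$ to $j$ has $w(e)\equiv x_k+x_j+p(e)\pmod 2$. Around a cycle, each of its vertices contributes twice. Thus the weight of an A-odd cycle is a nonnegative odd integer, and (3) extends to BQP by convexity.

## 3 Extended formulation and separation

The following statement contains [5, Theorem 3.6], whose proof works within $\mathrm{BQP}^{LP}$. As there, "$kj\in E$" ranges over both orientations of each edge.

**Theorem 3.1** *Let $(x,X)\in\mathbb R^n\times\mathbb R^{|E|}$, and let $w$ be given by (1) and (2). The system*

$$f_{irir}=0\qquad\forall\, i\in N,\ r\in\{0,1\}, \tag{4}$$

$$f_{irjs}\le f_{irkt}+w^A_{kj}\qquad\forall\, kj\in E,\ i\in N,\ r,s,t\in\{0,1\},\ s\ne t, \tag{5}$$

$$f_{irjs}\le f_{irkt}+w^B_{kj}\qquad\forall\, kj\in E,\ i\in N,\ r,s,t\in\{0,1\},\ s=t, \tag{6}$$

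$$f_{i0i1}\ge1\qquad\forall\, i\in N \tag{7}$$

*has a solution $f$ if and only if $w\ge0$ and (3) holds. In particular, over $\mathrm{BQP}^{LP}$ it is an extended formulation of the A-odd cycle inequalities, and by Remark 2.3 it gives a relaxation of BQP.*

*Proof* Write $\oplus$ for addition modulo 2. Inequalities (5) and (6) say that

$$f_{irjs}\le f_{irkt}+w(e)\qquad\text{whenever $e$ is a step from $k$ to $j$ and } s=t\oplus p(e). \tag{8}$$

Let $f$ be a solution. Summing (8) along an A-odd closed walk $W$ at $i$, starting with $r=t=0$, gives

$$1\le f_{i0i1}\le f_{i0i0}+w(W)=w(W). \tag{9}$$

This proves (3). Summing (8) along a step $e$ and back with the same label gives $0\le 2w(e)$.

Conversely, assume $w\ge0$ and (3). Define

$$f_{irjs}:=\min\Big(\{1\}\cup\big\{w(P)\ \big|\ P\text{ is an $i$–$j$-path with }p(P)=r\oplus s\big\}\Big). \tag{10}$$

The only $i$–$i$-path is the empty one, which is A-even and has weight 0. So (4) and (7) hold.

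Consider an inequality (8). It is clear if $f_{irkt}=1$, because $f_{irjs}\le1$. Otherwise $f_{irkt}=w(P)$ for an $i$–$k$-path $P$ of parity $r\oplus t$. The walk $Pe$ then has parity $r\oplus s$. Cut it at its first visit to $j$, writing $Pe=P'C$. Here $P'$ is an $i$–$j$-path, and $C$ is a cycle if $j$ lies on $P$ and is empty otherwise.

- If $C$ is A-even, then $p(P')=r\oplus s$, so $f_{irjs}\le w(P')$ by (10).
- If $C$ is A-odd, then $f_{irjs}\le1\le w(C)$ by (10) and (3).

As $w\ge0$, both cases give $f_{irjs}\le w(P')+w(C)=f_{irkt}+w(e)$. □

The separation result [5, Theorem 3.1 and Lemma 3.5], from which the extended formulation was originally derived, can now be deduced from it. Let $H$ be the digraph on $N\times\{0,1\}$ with an arc of weight $w(e)$ from $(k,t)$ to $(j,t\oplus p(e))$ for each step $e$ from $k$ to $j$ and each $t\in\{0,1\}$. This is the product graph of [5].

**Corollary 3.2** *A point of $\mathrm{BQP}^{LP}$ satisfies (3) if and only if, for all $i\in N$, every $(i,0)$–$(i,1)$-path in $H$ has weight at least 1.*

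*Proof* An A-odd cycle starting at $i$ lifts to an $(i,0)$–$(i,1)$-path of the same weight, so the condition on $H$ implies (3). Conversely, if (3) holds, Theorem 3.1 supplies a solution $f$. Every $(i,0)$–$(i,1)$-path projects to an A-odd closed walk of the same weight, and (9) applies. □

**Remark 3.3** The value (10) turns out to be the distance from $(i,r)$ to $(j,s)$ in $H$, truncated at 1. It is at least that number because paths in $G$ lift to $H$, and at most that number by (4) and summation of (8). So $f$ can be computed without enumerating paths. The proof of Theorem 3.1 does not use this identity.

## 4 Conclusion

We proved the theorem of de Vries and Perscheid for every graph by checking the explicit solution (10). The product graph and the three lemmas of the original argument are replaced by a single cut of a walk and a distinction by parity. Pairs of vertices in different components need no special treatment, since (10) assigns them the value 1. The formulation itself is unchanged, so its size and the bounds for the BoxQP are those reported in [5].
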